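# Exact Sampling Conditions for Bispectrum Inversion of Generic Complex Time-Limited Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short pulse often has to be recovered from part of its bispectrum function (BF). Known guarantees concern specially arranged entries or generic linear combinations of entries. In this paper, we characterize all sets of noiseless BF entries that determine almost every complex signal of length $N$ and duration $S$ up to a shift, for $4\le S<N$. A set succeeds exactly when two integer matrices, read off from the sampled frequencies, have total rank at least $2S+1$ and the set lies in none of four explicit patterns. Consequently, the least number of entries is $S+1$: every choice of $S$ entries fails on an open set of signals. We also give the exact criterion when the power spectrum is known. In that case two entries are necessary and sufficient if $N\ge 2S-1$. An explicit algorithm attains the count $S+1$.

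## 1. Introduction

The power spectrum does not reveal the phase of a pulse or of a finite impulse response. Third-order spectra do, which explains their use in optics, system identification and multireference alignment [2–4]. For $\boldsymbol x\in\mathbb C^N$ with discrete Fourier transform $\boldsymbol y$, the *bispectrum function* (BF) is

$$\boldsymbol B[k_1,k_2]=\overline{\boldsymbol y[k_1]}\,\boldsymbol y[k_2]\,\boldsymbol y[k_1-k_2],\qquad k_1,k_2\in\mathbb Z_N. \tag{1}$$

Up to scale, this is the Fourier transform of the third-order cumulant in [1, Eq. (3)], and it is invariant under circular shifts. (Equation (1) of [1] places the conjugate on a different factor.) The BF has many more entries than the signal has samples, so it is natural to ask which entries are needed.

Classical methods use prescribed regions of the BF. These include recursions over consecutive frequencies [3], the diagonal slice [6, 7], and suitably spaced pairs of slices [8]. For signals with nonvanishing spectrum, $N$ chosen entries suffice [5]. For arbitrary sets of entries, a rank count ordinarily does not settle uniqueness, because the phase equations hold only modulo $2\pi$. The same difficulty arises in interferometry [11].

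More recently, Bendory, Edidin and Kreymer [9] showed that $N+1$ generic linear combinations of BF entries determine a generic signal up to symmetries. They point out that their method does not apply to individual entries. Pinilla, Mishra and Sadler [1] exploited finite support. For almost all signals of duration $S\le N/2$, they state that $3S$ measurements suffice, or $2S$ given power information. Their formal statement for this case counts cumulant samples, for which a formula of Giannakis [10] already needs only $S$ (see Remark 1). What remains is the frequency-domain question raised by their experiments with incomplete BFs: which entries determine a time-limited signal, and how few can there be?

In this paper, we answer both questions for almost all complex signals with $4\le S<N$. Apart from four explicit patterns, uniqueness depends only on the sum of two ranks. When that sum equals $2S$, the number of real unknowns, uniqueness always fails. One further unit of rank removes every ambiguity, including those caused by phase wrapping. The exact sample complexity is therefore $S+1$, or $\max\{2,2S+1-N\}$ when the power spectrum is known. We know of no earlier necessary and sufficient condition for arbitrary sets of entries under a temporal support constraint.

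Our proof writes the data as a product of points on two algebraic curves, indexed by the zeros of the signal. Recovering such points from tangent hyperplanes is an idea from Andreotti's proof of Torelli's theorem [13] and from the theory of translation manifolds [14]. We also adapt to two curves the standard monodromy argument for hyperplane sections [15, Ch. III]. The four exceptions are variants of zero flipping in phase retrieval [12].

Throughout, $z_k=e^{-2\pi i k/N}$, and these $N$ points form the *grid*. The vectors $\boldsymbol e_k$, $k\in\mathbb Z_N$, are the standard basis. Products, quotients and powers of vectors are entrywise. We put $d=S-1$.

## 2. Problem Formulation

The entries $\boldsymbol B[k_1,k_2]$ and $\boldsymbol B[k_1,k_1-k_2]$ coincide, and we count them as one. *Row* $k$ consists of the entries $\boldsymbol B[k,\cdot]$, and *column* $k$ of the entries $\boldsymbol B[\cdot,k]$.

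Let $\mathcal E$ be a set of entries. Form matrices $\boldsymbol A_+$ and $\boldsymbol A_-$ with one row

$$\boldsymbol e_{k_2}+\boldsymbol e_{k_1-k_2}\pm\boldsymbol e_{k_1}$$

for each entry of $\mathcal E$. They map the log-magnitudes and the phases of $\boldsymbol y$, respectively, to those of the data. Let $\rho_\pm$ be their ranks over $\mathbb R$.

**Definition 1 (Time-limitedness).** A signal in $\mathbb C^N$ is *$S$-time-limited* if some circular shift of it is supported on $\{0,\dots,S-1\}$.

**Definition 2 (Determining data).** Measurements *determine almost all* $S$-time-limited signals if the following holds for every $\boldsymbol x$ supported on $\{0,\dots,S-1\}$, outside the zero set of a nonzero polynomial in the real and imaginary parts of its $S$ samples: every $S$-time-limited signal with the same measurements is a circular shift of $\boldsymbol x$.

**Definition 3 (Exceptional sets).** The set $\mathcal E$ is *exceptional* if it is contained in one of the following:

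1. a single row;
2. column $0$;
3. column $N/2$, for even $N$;
4. row $0$ together with the entry $\boldsymbol B[N/2,0]$, for even $N$.

**Proposition 1.** Let $4\le S<N$.

**(a)** The entries in $\mathcal E$ determine almost all $S$-time-limited complex signals if and only if $\mathcal E$ is not exceptional and
$$\rho_++\rho_-\ge 2S+1 .$$

**(b)** The entries in $\mathcal E$ together with the power spectrum $(|\boldsymbol y[k]|^2)_{k\in\mathbb Z_N}$ determine almost all such signals if and only if
$$\rho_-\ge\max\{2,\ 2S+1-N\}.$$

In either case, if the condition fails, a nonempty open set of signals is not determined.

*Proof.* Steps 0 and 1 are preparatory. Steps 2 and 3 prove necessity, and Steps 4–7 prove sufficiency. We may assume $\mathcal E\ne\emptyset$, since otherwise the global phase is undetermined.

**Step 0: The data as a function of the zeros.** Shift the signal and any competitor into $\{0,\dots,d\}$. Identify a signal with the polynomial $X(z)=\sum_{n=0}^d\boldsymbol x[n]z^n$, so that $\boldsymbol y[k]=X(z_k)$. If all $S$ samples are nonzero, no nontrivial shift stays in this window, because $S<N$.

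Let $\Phi:\mathbb C^S\to\mathbb C^m$ be the measurement map, and put

$$\mathcal A=\{X:\ \Phi(\tilde X)=\Phi(X)\text{ for some }\tilde X\ne X\}.$$

This set is semialgebraic. It therefore either has interior or lies in the zero set of a nonzero real polynomial [17]. We must decide which.

Each measurement is a monomial $\prod_k\boldsymbol y[k]^{\boldsymbol D_j[k]}\,\overline{\boldsymbol y[k]}^{\,\boldsymbol L_j[k]}$. A BF entry has $\boldsymbol D_j=\boldsymbol e_{k_2}+\boldsymbol e_{k_1-k_2}$ and $\boldsymbol L_j=\boldsymbol e_{k_1}$. A power spectrum sample has $\boldsymbol D_j=\boldsymbol L_j=\boldsymbol e_k$. Let $\boldsymbol D,\boldsymbol L$ be the matrices with these rows, and set

$$\rho=\operatorname{rank}(\boldsymbol D+\boldsymbol L)+\operatorname{rank}(\boldsymbol D-\boldsymbol L).$$

Thus $\rho=\rho_++\rho_-$ in case (a), and $\rho=N+\rho_-$ in case (b).

The pairs $(\boldsymbol D_j,\boldsymbol L_j)$ and $(\boldsymbol L_j,\boldsymbol D_j)$ generate a lattice in $\mathbb Z^N\times\mathbb Z^N$. Taking sums and differences shows that its rank is $\rho$. Let $\Lambda$ be the sublattice of pairs $(\boldsymbol u,\boldsymbol v)$ in which both vectors have coordinate sum zero. A BF entry supplies the independent sums $(2,1)$ and $(1,2)$, so $\Lambda$ has rank

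$$M=\rho-2 .$$

It is invariant under exchanging $\boldsymbol u$ and $\boldsymbol v$.

Put $f_{\boldsymbol u}(z)=\prod_k(z-z_k)^{\boldsymbol u[k]}$. If $X=\kappa\prod_{i=1}^d(z-r_i)$ does not vanish on the grid, then for $(\boldsymbol u,\boldsymbol v)\in\Lambda$ the data determine

$$\prod_k\boldsymbol y[k]^{\boldsymbol u[k]}\,\overline{\boldsymbol y[k]}^{\,\boldsymbol v[k]}=\prod_{i=1}^d f_{\boldsymbol u}(r_i)\,\overline{f_{\boldsymbol v}(r_i)} .$$

Fix a basis $(\boldsymbol u_l,\boldsymbol v_l)_{l=1}^M$ of $\Lambda$, and define rational maps into $\mathbb C^M$ by

$$F_1(z)=\big(f_{\boldsymbol u_l}(z)\big)_l,\qquad F_2(z)=\big(\overline{f_{\boldsymbol v_l}(\bar z)}\big)_l,\qquad G(p,q)=\prod_{i=1}^dF_1(p_i)F_2(q_i).$$

Then the data determine $G(r,\bar r)$.

Let $\gamma_s=F_s'/F_s$ for $s=1,2$. The basis identifies linear functionals $\xi$ on $\mathbb C^M$ with pairs $(\boldsymbol u,\boldsymbol v)$ in the complex span of $\Lambda$, and

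$$\langle\xi,\gamma_1(z)\rangle=\sum_k\frac{\boldsymbol u[k]}{z-z_k},\qquad \langle\xi,\gamma_2(z)\rangle=\sum_k\frac{\boldsymbol v[k]}{z-\bar z_k}. \tag{2}$$

Let $V_s$ be the span of the values of $\gamma_s$. By (2), $V_1+V_2=\mathbb C^M$. By the symmetry of $\Lambda$, the two spaces have the same dimension $w$. Hence $w\ge M/2$.

Finally, we describe the $j$-th entry of $\mathcal E$ by the grid points $a_j=z_{k_2}$, $b_j=z_{k_1-k_2}$ and $c_j=a_jb_j$. Its value is $X(a_j)X(b_j)\overline{X(c_j)}$. Distinct entries have distinct unordered pairs $\{a_j,b_j\}$.

**Step 1: Independence of tangent vectors.** Let $T(p,q)$ be the span of the $2d$ vectors $\gamma_1(p_i),\gamma_2(q_i)$. It is the image of the logarithmic differential of $G$. We claim:

- **(i)** If $M\ge2d+1$, then for generic $(p,q)$ the space $T(p,q)$ has dimension $2d$ and contains neither $V_1$ nor $V_2$.
- **(ii)** If $M=2d$ and $\gamma_1(0),\gamma_2(0)$ are independent, then $\dim T(p,q)=2d$ for generic $(p,q)$ subject to $p_1=q_1=0$.

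We use Rado's theorem [16]. It states that finitely many subsets of a finite-dimensional vector space have linearly independent representatives if any $j$ of them together span dimension at least $j$, for every $j$. Independence is the nonvanishing of a minor, so one independent choice gives generic independence.

For (i), we have $w\ge d+1$. Apply the theorem to $d+1$ copies of the image of one $\gamma_s$ and $d$ copies of the image of the other.

For (ii), take $d-1$ copies of each image and the singletons $\{\gamma_1(0)\}$, $\{\gamma_2(0)\}$. A subfamily containing both images spans $\mathbb C^{2d}$, and a subfamily of singletons is independent by assumption. A subfamily containing only the first image, and possibly singletons, spans at least $V_1$, which has dimension $w\ge d$. It has at most $d+1$ members, with equality only if it includes $\{\gamma_2(0)\}$. If $w=d$, then $V_1\cap V_2=0$, so this singleton supplies the missing dimension. The second image is treated symmetrically. This proves the claims.

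A nonzero polynomial in $(p,q)$ cannot vanish on an open subset of $\{q=\bar p\}$. So both claims also hold at generic points of the form $(r,\bar r)$.

Suppose that $X$ has $d$ simple zeros off the grid and that $\dim T(r,\bar r)=2d$. Then **$\Phi$ is an immersion at $X$.** Indeed, $(\kappa,r)$ are local coordinates. A variation that fixes the data to first order satisfies $\sum_i\big(\gamma_1(r_i)\,\delta r_i+\gamma_2(\bar r_i)\,\overline{\delta r_i}\big)=0$, so $\delta r=0$. Any BF entry then gives $\delta(\kappa|\kappa|^2)=0$, so $\delta\kappa=0$.

**Step 2: If $\rho\le2S$, then $\mathcal A$ has interior.** On signals that do not vanish on the grid, $\Phi$ takes values in

$$\mathcal H=\big\{\exp\big((\boldsymbol D+\boldsymbol L)\boldsymbol\alpha+i(\boldsymbol D-\boldsymbol L)\boldsymbol\theta\big):\ \boldsymbol\alpha,\boldsymbol\theta\in\mathbb R^N\big\}.$$

This is a closed Lie subgroup of $(\mathbb C\setminus\{0\})^m$ of real dimension $\rho$. If $\rho<2S$, the constant rank theorem gives fibres of positive dimension on an open set.

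Now let $\rho=2S$, so that $M=2d$. We first show that $\gamma_1(0)$ and $\gamma_2(0)$ are independent. By (2), a linear relation between them reads

$$\alpha\sum_k\boldsymbol u[k]\bar z_k+\beta\sum_k\boldsymbol v[k]z_k=0\quad\text{for all }(\boldsymbol u,\boldsymbol v)\in\Lambda .$$

If $(\alpha,\beta)$ is a solution, then so is $(\bar\beta,\bar\alpha)$, by conjugation and the symmetry of $\Lambda$. Their sum and $i$ times their difference both have the form $(\varepsilon,\bar\varepsilon)$. A nontrivial relation therefore gives one of this form with $|\varepsilon|=1$.

In case (b), the pairs $(\boldsymbol e_k-\boldsymbol e_l,\boldsymbol e_k-\boldsymbol e_l)$ then show that $\operatorname{Re}(\varepsilon\bar z_k)$ is constant in $k$. This is impossible, since a line meets the circle at most twice.

In case (a), differences of entries show that the three unimodular numbers

$$\varepsilon\bar a_j,\qquad\varepsilon\bar b_j,\qquad\bar\varepsilon c_j$$

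have a sum $\sigma$ that does not depend on $j$. Their product is $\varepsilon$, so their second symmetric function is $\varepsilon\bar\sigma$. They are thus the roots of one fixed cubic. The entry is determined by which root is $\bar\varepsilon c_j$, so $|\mathcal E|\le3$. This contradicts $|\mathcal E|\ge\rho/2=S\ge4$.

By Step 1(ii), $\Phi$ is an immersion at some $X=zW(z)$ with $\deg W=d-1$ and no zeros on the grid. Since $\dim\mathcal H=2S$, every neighbourhood of $X$ maps onto a neighbourhood of $\Phi(X)$ in $\mathcal H$. But $W$ is a shift of $X$, so $\Phi(W)=\Phi(X)$, while $W\ne X$. Every signal close to $W$ therefore shares its data with a different signal close to $X$. Hence $\mathcal A$ contains a neighbourhood of $W$.

**Step 3: The remaining necessary conditions.** Almost every $X$ has a factor $\ell(z)=z-r$ with $|r|\notin\{0,1\}$. For each exceptional pattern we give a linear polynomial $\tilde\ell$, not proportional to $\ell$, whose entries on $\mathcal E$ are a common nonzero multiple of those of $\ell$. This suffices: the BF is multiplicative in $X$, and $\lambda|\lambda|^2$ takes every nonzero value, so some $\lambda\tilde\ell X/\ell\ne X$ has the same data as $X$.

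For a row $ab=c$, take $\tilde\ell(z)=c-rz$. Then $\tilde\ell(a)\tilde\ell(b)=c\,\ell(a)\ell(b)$, and the factor at $c$ is common to all entries.

For pattern 4, use the same choice with $c=1$. Since $\tilde\ell(1)=\ell(1)$ and $\tilde\ell(-1)=-\ell(-1)$, every entry in the pattern is unchanged.

For a column with $a=\pm1$, take $\tilde\ell(z)=1-a\bar rz$. Then $\tilde\ell(b)=c\,\overline{\ell(c)}$ and $\tilde\ell(c)=b\,\overline{\ell(b)}$. Hence $\tilde\ell(b)\overline{\tilde\ell(c)}=a\,\ell(b)\overline{\ell(c)}$, and the factor at $a$ is common to all entries.

In case (b), suppose $\rho_-=1$. The rows of $\boldsymbol A_-$ all have sum one, so they are equal, and all sampled entries have the same phase. Replacing $\ell$ by $1-\bar rz$ preserves the power spectrum, and a global phase factor then restores the entries. This completes the proof of necessity.

From now on, assume the condition in (a) or (b). Then $M\ge2d+1$ and $w\ge d+1\ge4$. In case (a), $|\mathcal E|\ge S+1\ge5$.

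**Step 4: The maps $[\gamma_1],[\gamma_2]:\mathbb P^1\to\mathbb P^{M-1}$ are birational onto distinct curves.** For a formal sum of points $\Delta$ of total weight zero, let $\omega(\Delta)$ be the unique rational $1$-form on $\mathbb P^1$ with at most simple poles and residues $\Delta$. By (2), each $\langle\xi,\gamma_s\rangle\,\mathrm dz$ is such a form.

Let $K\subseteq\mathbb C(z)$ be the field generated by ratios of the forms belonging to $\gamma_1$. Birationality of $[\gamma_1]$ means $K=\mathbb C(z)$. The same property of $[\gamma_2]$ then follows by conjugation. For distinct points $c,c',c''$,

$$\frac{\omega([c]-[c'])}{\omega([c]-[c''])}=\frac{c-c'}{c-c''}\cdot\frac{z-c''}{z-c'} \tag{3}$$

generates $\mathbb C(z)$.

*Case (b).* The power spectrum supplies (3) for any three grid points, so $K=\mathbb C(z)$. Let $\boldsymbol u\neq0$ be the difference of two rows $j,l$ of $\boldsymbol A_-$. Then

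$$(\boldsymbol u,0)=(\boldsymbol D_j-\boldsymbol D_l,\ \boldsymbol L_j-\boldsymbol L_l)-(\boldsymbol L_j-\boldsymbol L_l,\ \boldsymbol L_j-\boldsymbol L_l)\in\Lambda .$$

This functional vanishes on the second curve but not on the first, so the curves are distinct.

*Case (a), birationality.* Put $\Delta_j=[a_j]+[b_j]$. The forms belonging to $\gamma_1$ include all $\omega(\Delta_j-\Delta_l)$ and $\omega([c_j]-[c_l])$. If $\mathcal E$ meets three rows, (3) applies.

Otherwise $\mathcal E$ meets exactly two rows, with products $c$ and $c'$. One of them, say $c$, contains three entries, which we label $1,2,3$. Put $\theta=z+c/z$ and $\sigma_j=a_j+b_j$. For these three entries, $(z-a_j)(z-b_j)=z(\theta-\sigma_j)$ with distinct $\sigma_j$. Therefore

$$\omega(\Delta_1-\Delta_j)=\frac{(\sigma_1-\sigma_j)\,\mathrm d\theta}{(\theta-\sigma_1)(\theta-\sigma_j)},\qquad j=2,3 .$$

The ratio of these two forms generates $\mathbb C(\theta)$, a subfield of index two in $\mathbb C(z)$.

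If $K\ne\mathbb C(z)$, then $K=\mathbb C(\theta)$. Every form is then a function of $\theta$ times $\mathrm d\theta$, so its residues are invariant under $z\mapsto c/z$. Invariance of $[c]-[c']$ forces $c=1$ and $c'=-1$. For an entry in row $c'$, invariance of $\Delta_j-\Delta_1$ gives $\{\bar a_j,\bar b_j\}=\{a_j,b_j\}$. As $a_jb_j=-1$, this pair is $\{1,-1\}$. So $\mathcal E$ lies in pattern 4, which is excluded.

*Case (a), distinctness.* Suppose the curves coincide. Their two birational parametrizations then differ by a Möbius map $\phi$. So $\phi^*(\gamma_2\,\mathrm dz)=h\,\gamma_1\,\mathrm dz$ for a nonzero rational function $h$. Put $\tau(z)=\phi^{-1}(1/z)$. Apply the functional $(\boldsymbol D_j-\boldsymbol D_l,\boldsymbol L_j-\boldsymbol L_l)$, and then the same functional with its two components exchanged. For all $j\ne l$ we obtain

$$\omega([\tau c_j]-[\tau c_l])=h\,\omega(\Delta_j-\Delta_l), \tag{4}$$

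$$\omega(\tau\Delta_j-\tau\Delta_l)=h\,\omega([c_j]-[c_l]). \tag{5}$$

The right side of (4) is nonzero, so the $c_j$ are distinct. The left side has exactly two simple poles, and hence no zeros on $\mathbb P^1$. A zero of $h$ must therefore be a pole of every $\omega(\Delta_j-\Delta_l)$. Its multiplicities in the $\Delta_j$ would be pairwise distinct elements of $\{0,1,2\}$, which is impossible for five entries. So $h$ is constant.

Comparing residues in (4) and (5) shows that both $1/h$ and $h$ are integers. If $h=-1$, then by (4) $\Delta_l$ contains $\tau c_j$ for every $j\ne l$. These are at least four points, which is too many.

So $h=1$, and (4) gives $\Delta_j=[a]+[\tau c_j]$ for a point $a$ that does not depend on $j$. Then $\tau c_j=c_j/a$ for at least five points, so $\tau(z)=z/a$. Now (5) gives $c_j/a^2=c_j$, that is, $a=\pm1$. So $\mathcal E$ lies in pattern 2 or 3, which is excluded. This proves Step 4.

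**Step 5: Monodromy.** Write $\gamma_s$ as a scalar rational function times a polynomial vector $g_s$ whose coordinates have no common zero. By Step 4, there is a finite set $\mathcal Z\subset\mathbb C$, which we take to contain the grid, with the following property.

> $(*)$ For $s\in\{1,2\}$ and $t\notin\mathcal Z$, the vector $g_s(t)$ is not proportional to any $g_{\tilde s}(\tilde t)$ with $(\tilde s,\tilde t)\ne(s,t)$, nor to the leading coefficient vector of $g_1$ or $g_2$.

Since $w\ge3$, three coordinates of $g_s$ have a nonzero Wronskian. We may therefore enlarge $\mathcal Z$ so that $g_s(t),g_s'(t),g_s''(t)$ are independent for $t\notin\mathcal Z$.

Put $P_s(\xi,t)=\langle\xi,g_s(t)\rangle$. Let $\mathcal U$ be the set of $\xi$ for which both polynomials $P_s(\xi,\cdot)$ have full degree and simple roots, none of them in $\mathcal Z$. The pairs $(t,\xi)$ with $t\notin\mathcal Z$ a multiple root form a variety of dimension $M-1$. Hence $\mathcal U$ is a nonempty Zariski open set. Continuation along loops in $\mathcal U$ permutes the root set $\Omega_s$ of each $P_s$.

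*Claim.* Any two roots in $\Omega_s$ are exchanged by a loop that fixes every other root of both polynomials.

First, the action on $\Omega_s$ is doubly transitive. Consider the triples $(t,\tilde t,\xi)$ for which $g_s(t),g_s(\tilde t)$ are independent and annihilated by $\xi$. They form a vector bundle over a Zariski open subset of $\mathbb C^2$, which is an irreducible variety. Its part over $\mathcal U$ is therefore connected. By $(*)$, that part is the covering of $\mathcal U$ by ordered pairs of distinct roots.

It remains to find one exchange, since its conjugates give all the others. Consider the nonempty smooth variety

$$\mathcal T=\{(t,\xi):\ t\notin\mathcal Z,\ P_s=\partial_tP_s=0,\ \partial_t^2P_s\ne0\}$$

of dimension $M-1$. Differentiating its equations gives

$$\langle\mathrm d\xi,g_s(t)\rangle=0,\qquad\langle\mathrm d\xi,g_s'(t)\rangle+\partial_t^2P_s\,\mathrm dt=0 .$$

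So, on each tangent space of $\mathcal T$, the differential $\mathrm d\xi$ ranges over the whole hyperplane $g_s(t)^\perp$.

Suppose one of the two polynomials dropped degree on an open subset of $\mathcal T$. Then $\mathrm d\xi$ would annihilate a leading coefficient vector. That vector would be proportional to $g_s(t)$, contrary to $(*)$.

Suppose next that, on an open subset, some $P_{\tilde s}$ had a multiple root $\tilde t$ with $(\tilde s,\tilde t)\neq(s,t)$. This root is an algebraic function, so it can be chosen holomorphically on a smaller open set. Differentiating $P_{\tilde s}(\xi,\tilde t)=0$ gives $\langle\mathrm d\xi,g_{\tilde s}(\tilde t)\rangle=0$, again contrary to $(*)$.

These bad sets are constructible and have no interior, so some $(t_0,\xi_0)\in\mathcal T$ avoids them. At $\xi_0$, both polynomials have full degree, and the only multiple root is the double root $t_0$ of $P_s$. Choose $\xi_1\in\mathcal U$ with $P_s(\xi_1,t_0)\ne0$. For small $\delta\neq0$, the point $\xi_0+\delta(\xi_1-\xi_0)$ lies in $\mathcal U$. Two of its roots are $t_0\pm C\sqrt\delta+O(\delta)$ with $C\ne0$, and all the others are holomorphic in $\delta$. A small circle around $\delta=0$ gives the exchange, which proves the claim.

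**Step 6: A second solution gives a relation among the roots.** Suppose that $\mathcal A$ has interior. A nonempty fibre of a semialgebraic projection can be selected from semialgebraically, and a semialgebraic map is real analytic on a dense open set [17]. So on some open set there is a real analytic map $\psi$ with

$$\Phi\circ\psi=\Phi,\qquad\psi(X)\ne X .$$

Call $X$ *regular* if it has $d$ simple zeros off the grid and $(r,\bar r)$ satisfies the conclusion of Step 1(i). Regular signals form a dense open set on which $\Phi$ is an immersion. By the chain rule, $\psi$ is a local diffeomorphism there. After shrinking its domain, both $X$ and $\psi(X)$ are regular.

Fix the leading coefficient $\kappa$ of $X$, and label the zeros locally. The zeros $\tilde r$ of $\psi(X)$, and their conjugates, are convergent power series in $(r,\bar r)$ about a base point. Replace $(r,\bar r)$ by independent variables $(p,q)$. This gives a holomorphic map $(p,q)\mapsto(\tilde p,\tilde q)$ on a ball $\mathcal O\subset\mathbb C^{2d}$, with

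$$G(\tilde p,\tilde q)=G(p,q). \tag{6}$$

Shrink $\mathcal O$ so that the conclusion of Step 1(i) holds at both points throughout. Differentiating (6) gives $T(p,q)\subseteq T(\tilde p,\tilde q)$. Both spaces have dimension $2d$, so they are equal.

Let $\mathcal N$ be the set of $(p,q,\xi)$ such that $(p,q)\in\mathcal O$ and $\xi$ annihilates $T(p,q)$ but annihilates neither $V_1$ nor $V_2$. By Step 1(i), $\mathcal N$ is a nonempty open subset of a vector bundle over $\mathcal O$. Its dimension is $2d+(M-2d)=M$.

On $\mathcal N$, each of $p$ and $\tilde p$ lists $d$ distinct roots of the nonzero polynomial $P_1(\xi,\cdot)$. The same holds for $q$ and $\tilde q$ with $P_2$. In particular, the projection $(p,q,\xi)\mapsto\xi$ has finite fibres, so it has full rank somewhere. Some open subset of $\mathcal N$ is therefore parametrized holomorphically by $\xi$ in a ball contained in $\mathcal U$.

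On this ball, the roots $t\in\Omega_s$ are holomorphic functions of $\xi$. Each coordinate of $p,q,\tilde p,\tilde q$ is one of these functions. For $t\in\Omega_1$, let $\mu_t$ be the number of occurrences of $t$ in $p$ minus the number in $\tilde p$. Define $\mu_t$ on $\Omega_2$ in the same way from $q$ and $\tilde q$. Then (6) becomes

$$\prod_{s=1}^2\ \prod_{t\in\Omega_s}F_s(t(\xi))^{\mu_t}=\boldsymbol 1,\qquad\text{where }\sum_{t\in\Omega_s}\mu_t=0\text{ for }s=1,2. \tag{7}$$

**Step 7: The relation is trivial.** Take distinct $t,\tilde t\in\Omega_s$. Continue (7) along the loop from Step 5 that exchanges only these two roots, and divide the two identities. This gives

$$\big(F_s(t)/F_s(\tilde t)\big)^{\mu_t-\mu_{\tilde t}}=\boldsymbol 1 .$$

If $\mu_t\ne\mu_{\tilde t}$, logarithmic differentiation yields $\gamma_s(t)\,\mathrm dt=\gamma_s(\tilde t)\,\mathrm d\tilde t$. However,

$$\mathrm dt=-\langle\mathrm d\xi,g_s(t)\rangle/\partial_tP_s(\xi,t),$$

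and likewise for $\tilde t$. By $(*)$, these two differentials are independent. It follows that $\gamma_s$ vanishes on an open set, which is false.

Thus $\mu$ is constant on each $\Omega_s$. Its sum is zero, so $\mu=0$. Therefore $\tilde p$ is a fixed permutation of $p$ on an open subset of $\mathcal O$, and hence on all of $\mathcal O$. So $\psi(X)=\lambda X$ for a scalar $\lambda$. Any BF entry gives $\lambda|\lambda|^2=1$, that is, $\lambda=1$. This contradicts $\psi(X)\ne X$, so $\mathcal A$ has no interior. $\square$

The exact sample complexities follow.

**Corollary 1.** Let $4\le S<N$. The least number of BF entries that determine almost all $S$-time-limited complex signals is $S+1$. If the power spectrum is known, it is $\max\{2,2S+1-N\}$. In the latter case, when $N\ge2S-1$, any two distinct entries suffice unless both lie in column $0$.

*Proof.* The lower bounds follow from $\rho_\pm\le|\mathcal E|$. For the upper bounds, take

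$$\mathcal E_0=\{\boldsymbol B[0,0]\}\cup\{\boldsymbol B[k,1]:1\le k\le S\}. \tag{8}$$

The rows of $\boldsymbol A_+$ are $3\boldsymbol e_0$ and $\boldsymbol e_1+\boldsymbol e_{k-1}+\boldsymbol e_k$ for $1\le k\le S$. They form a triangular system, so $\rho_+=S+1$. The distinct rows of $\boldsymbol A_-$ are $\boldsymbol e_0$ and $\boldsymbol e_1+\boldsymbol e_{k-1}-\boldsymbol e_k$ for $2\le k\le S$, so $\rho_-=S$. The set $\mathcal E_0$ meets more than two rows, and no column contains both $\boldsymbol B[0,0]$ and $\boldsymbol B[2,1]$. So it is not exceptional.

With the power spectrum known, use $\boldsymbol B[k,1]$ for $1\le k\le J$, where $J=\max\{2,2S+1-N\}\le S$. These entries have $\rho_-=J$.

Finally, an entry in column $0$ gives the row $\boldsymbol e_0$ of $\boldsymbol A_-$. The row of any other entry has no cancellation and identifies that entry. Two distinct rows with sum one are independent, which proves the last assertion. $\square$

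The criterion also covers the loss of whole rows, which is the form of undersampling tested in [1].

**Corollary 2.** Let $4\le S\le N/2$. No single row determines almost all $S$-time-limited complex signals, but any two distinct rows do. Column $k$ does so if and only if $2k\not\equiv0\pmod N$.

*Proof.* The negative statements concern exceptional sets. The sets in the positive statements are not exceptional, so it suffices to show $\rho_++\rho_->N$ for them. Note that $N\ge8$.

Row $k$ has at least $N/2$ entries, indexed by the disjoint pairs $\{l,k-l\}$. Each entry except $\boldsymbol B[0,0]$ involves a frequency other than $k$ that occurs in no other entry of the row. So both matrices have full row rank, and $\rho_++\rho_-\ge N$.

Every vector $\boldsymbol u$ in the row space of this $\boldsymbol A_+$ satisfies $\boldsymbol u[l]=\boldsymbol u[k-l]$ for $l\notin\{0,k\}$. Given $k'\ne k$, choose $l\notin\{0,k,k-k'\}$ with $2l\not\equiv k$; at most five values are excluded. The row $\boldsymbol e_l+\boldsymbol e_{k'-l}+\boldsymbol e_{k'}$ is positive at $l$ and zero at $k-l$, so it raises the rank.

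For column $k$ with $2k\not\equiv0$, the edges $\{l,l+k\}$ form disjoint cycles of length at least three. Deleting one edge from each cycle leaves a forest with at least $2N/3$ edges. For either sign, the corresponding vectors $\boldsymbol e_l\pm\boldsymbol e_{l+k}$ are independent. Adding $\boldsymbol e_k$ to each of them lowers the rank by at most one. Hence $\rho_++\rho_-\ge4N/3-2>N$. $\square$

**Remark 1.** The lower bound $S+1$ is specific to the frequency domain. Let $\boldsymbol C[n_1,n_2]=\sum_n\boldsymbol x[n]\overline{\boldsymbol x[n-n_1]}\boldsymbol x[n+n_2]$ and $N\ge2S-1$. As in [10], for $0\le n\le d$,
$$\boldsymbol C[-n,d]=\boldsymbol x[0]\,\overline{\boldsymbol x[n]}\,\boldsymbol x[d].$$
If the two end samples are nonzero, the cases $n=0,d$ determine them, and the other cases give the remaining samples. So $S$ cumulant entries suffice for almost all signals, whereas for $S\ge4$ no $S$ entries of the BF do.

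## 3. Reconstruction Algorithm

The optimal set (8) can be inverted directly. Suppose that $\boldsymbol y[0],\dots,\boldsymbol y[S]$ are nonzero. The classical recursion [3] recovers them up to a linear phase: the solutions are exactly $\boldsymbol y[k]=t^kv_k$ with $|t|=1$, where $v_k$ is computed below. The support constraint then selects $t$.

**Algorithm 1: Recovery from $S+1$ entries**

*Input:* $\boldsymbol B[0,0]$ and $\boldsymbol B[k,1]$ for $1\le k\le S$.

1. Set $v_0=\boldsymbol B[0,0]/|\boldsymbol B[0,0]|^{2/3}$ and $v_1=\sqrt{\boldsymbol B[1,1]/v_0}>0$.
2. For $k=2,\dots,S$, set $v_k=\overline{\boldsymbol B[k,1]/(v_1v_{k-1})}$.
3. Find a root $t$ with $|t|=1$ of
$$Q(t)=\sum_{k=0}^S\frac{v_k\,t^k}{\prod_{0\le l\le S,\ l\ne k}(z_k-z_l)} .$$
4. Return the polynomial $X$ that interpolates $X(z_k)=t^kv_k$ for $0\le k\le S$.

By Lagrange's formula, $Q(t)$ is the coefficient of $z^S$ in the interpolant. So the unimodular roots of $Q$ correspond one-to-one to the signals supported on $\{0,\dots,S-1\}$ that fit the data. By Proposition 1, for $4\le S<N$ and almost every complex signal, there is exactly one such root, and the algorithm returns the signal.

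## 4. Summary

For $4\le S<N$, we determined which sets of BF entries identify almost all complex signals of duration $S$, with and without the power spectrum. The test consists of two rank computations and a check against four patterns. The least number of entries is $S+1$, and it falls to two when the power spectrum is known and $N\ge2S-1$. The failure at exactly $2S$ independent real equations comes from shorter signals, which can be shifted inside the window and force ambiguity on an open set around them.

These results concern exact data and give no bound on sensitivity to noise. They also do not cover real signals, which form a null set among complex ones and require a separate analysis.
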